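# Does Reweighting Recover More Neighbors? Exact Discovery Counts and a Phase Transition in Reweighted Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wu, Huang, Yang and Liu introduced two-step reweighted $\ell_1$-minimization into sparse subspace clustering (SSC) in order to obtain more true neighbors. Their weights only lower the LASSO penalty, so one expects a denser solution. This paper counts the neighbors and finds the opposite for densely sampled subspaces. We use the noisy semi-random model, with $N\to\infty$ points on subspaces of fixed dimension $d\ge4$ and ambient dimension at least $N$. The unweighted LASSO makes an explicit constant times $N^{2/(d+1)}$ true discoveries per point. Reweighting multiplies this number by an explicit factor smaller than one, and under the standard tuning no monotone weighting rule increases it. Repeated reweighting has a phase transition at $\varepsilon=\lambda/\sigma^2$, where $\varepsilon$ is the weighting parameter, $\lambda$ the regularization factor and $\sigma$ the noise level. Under mild further conditions, the eventual number of neighbors has order $N^{2/(d+1)}$ above this value, has order $N^{1/d}$ at it, and is bounded below it. In the first two cases the components of the similarity graph are exactly the clusters. In the third, $O(\log N)$ reweightings break the graph into order $N$ components, although every discovery is true.

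*Index Terms*—Sparse subspace clustering, weighted LASSO, reweighted $\ell_1$-minimization, true discoveries, phase transition, over-segmentation.

## I. INTRODUCTION

### A. Overview

Let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ be noisy samples from a union of $L$ subspaces. SSC [2] regresses each point $\mathbf y=\mathbf y_i$ on the matrix $\mathbf Y$ of the remaining points. A nonzero coefficient $c_j$ is a *discovery*, and it is *true* if $i$ and $j$ are in the same cluster. The *similarity graph* joins two points when either discovers the other.

The algorithm of [1] first computes

$$\tilde{\mathbf c}=\arg\min\|\mathbf c\|_1\quad\text{subject to}\quad\|\mathbf y-\mathbf{Yc}\|_2\le\tau. \tag{1.1}$$

It then sets $\lambda=f(\|\tilde{\mathbf c}\|_1)$ for a prescribed function $f$ and solves

$$\min_{\mathbf c}\ \tfrac12\|\mathbf y-\mathbf{Yc}\|_2^2+\lambda\sum_jw_j|c_j| \tag{1.2}$$

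with $w_j=w(|\tilde c_j|)$, where

$$w(a)=\frac{\varepsilon}{\varepsilon+a}. \tag{1.3}$$

Taking $w\equiv1$ gives the algorithm of Soltanolkotabi, Elhamifar and Candès [3].

### B. Research Motivation

Too few true discoveries cause over-segmentation, and (1.3) was proposed as a remedy. Every weight is at most one, so every constraint of the dual problem moves toward the origin and appears easier to activate. The analysis in [1] supports this view by showing that weighting lowers an upper bound on the probability of making few discoveries.

A comparison of upper bounds does not order the quantities being bounded. A cheaper neighbor also takes a larger coefficient, which can push other neighbors out. We therefore ask: *how many neighbors does reweighting actually produce, and what happens when it is repeated?*

### C. Paper Contribution

*I. Exact Counts for the Two-Step Algorithm:* We determine the discoveries of both steps up to a factor $1+o(1)$, simultaneously for all points. The rule (1.3) strictly reduces their number for every fixed $\varepsilon$. We also give an upper bound valid for every nonincreasing rule, however it is tuned. For the criterion of discovery count, this answers the weight design question of [1, Sec. VI] in the densely sampled regime.

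*II. A Phase Transition under Repeated Reweighting:* The long-run behavior is governed by

$$\gamma=\frac{\lambda}{\varepsilon\sigma^2}, \tag{1.4}$$

as summarized in Table I. The precise hypotheses appear in Theorem 3.2.

Table I. Outcome of repeated reweighting.

| Regime | True discoveries per point | False discoveries | Graph components |
|---|---|---|---|
| $\gamma<1$ | $\Theta(N^{2/(d+1)})$ | none | $L$ |
| $\gamma=1$ | $\Theta(N^{1/d})$ | none | $L$ |
| $\gamma>1$ | $\Theta(1)$ | none | $\Theta(N)$ |

### D. Connection to Existing Works

The lower bounds on true discoveries that we know for the noisy LASSO are at most of order $d$. The bound in [3, Thm. 3.2] is of order $d$ divided by the logarithm of the sampling density, and [5] obtains $d$ discoveries under a restricted eigenvalue condition. More neighbors can be guaranteed with an ordered weighted penalty [6] or by selecting nearest neighbors directly [7]. A specially constructed data set on which SSC over-segments is given in [8].

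Iterated reweighting, its tendency to promote sparsity, and its interpretation as descent on a log-sum objective are described in [4]. It was applied to SSC in [9]. These works do not give discovery counts.

Several of our ingredients have precedents. Noise in the regressors is known to act as a ridge penalty [10]. The soft-thresholding description of the resulting elastic net, whose support is a pair of spherical caps, is the oracle region of [11]. Truncated quadratic kernels with the scaling of our unweighted solution occur in quadratically regularized transport [12]. The condition $\gamma\le1$ is the scalar convexity condition for a quadratic plus a logarithmic penalty [13]. Our last step adapts the isolated-cluster construction for nearest-neighbor graphs [14].

The new content is the effect of reweighting on the counts, the critical exponent, and the collapse of the actual iterates. Saddle-avoidance results based on random initial points or perturbations [15], [16] do not apply to this deterministic iteration, so we follow its trajectory directly.

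Section II develops the geometry of one reweighting. Section III states the main results, Section IV proves them, and Section V concludes. The results of Section II are proved in the appendix.

## II. GEOMETRY OF THE WEIGHTED LASSO RESIDUAL

### A. Model and Notation

We fix $L$, $d\ge4$, $\sigma>0$ and $\mu<1$, and let the cluster size $m$ tend to infinity, with $N=Lm$.

*Assumption 1:* We have $\mathbf y_j=\mathbf x_j+\mathbf e_j$. Each of $L$ subspaces of dimension $d$ carries $m$ signal points $\mathbf x_j$, uniform on its unit sphere, and $\mathbf e_j\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I/n)$. All these vectors are independent. □

*Assumption 2:* Unit vectors in different subspaces have inner product at most $\mu$. □

*Assumption 3:* The ambient dimension satisfies $n\ge N$. □

For fixed $d$ and large $N$, Assumption 2 is weaker than the affinity condition in [1]. Assumption 3 is also made in [1]. It gives $\mathbf Y$ full column rank almost surely, so (1.2) has a unique solution.

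The letter $C$ denotes positive constants independent of $m$, and $\|\cdot\|$ is the Euclidean norm. All error terms are uniform in the point indexes, and in $\lambda$ on compact subsets of $(0,1)$. Put

$$\alpha=\frac{d-1}2,\qquad \kappa_d=\frac{2^\alpha\Gamma(d/2)}{\sqrt\pi\,\Gamma(\alpha+1)},\qquad M=\kappa_dm,\qquad V(h)=Mh^\alpha. \tag{2.1}$$

We use the scales $h_*=M^{-1/\alpha}$ and $H_\nu=M^{-1/(\alpha+\nu)}$ for $\nu\in\{\frac12,1\}$, and write $H=H_1$. Thus $V(h_*)=H_\nu^\nu V(H_\nu)=1$.

Fix $i$ and let $\mathbf x=\mathbf x_i$. Changing the sign of a column does not affect supports, so we assume $\mathbf x_j^T\mathbf x\ge0$. For $j\ne i$, write

$$\mathbf x_j=(1-s_j)\mathbf x+\mathbf v_j,\qquad \mathbf v_j\perp\mathbf x,\qquad\|\mathbf v_j\|^2\le2s_j. \tag{2.2}$$

*Nearest neighbors* are ranked by increasing $s_j$, and $s_{(k)}$ is the $k$th smallest value. Points of other clusters have $s_j\ge1-\mu$.

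***Lemma 2.1:*** With probability tending to one, the following hold for all $i$, with $\eta=C\sqrt{\log N/n}$.

(a) $|\mathbf y_j^T\mathbf y_k-\mathbf x_j^T\mathbf x_k-\sigma^21\{j=k\}|\le\eta$ for all $j,k$.

(b) For every cluster, every unit vector $\mathbf u$ in its subspace and every $h\in(0,1]$, the number of its points with $1-|\mathbf x_j^T\mathbf u|\le h$ is
$$V(h)+O\big(hV(h)+\sqrt{V(h)\log N}+\log N\big).$$

(c) For $0<h<1-\mu$, we have $\|\sum_{s_j\le h}\mathbf v_j\|\le C\sqrt{h\,\#\{s_j\le h\}\log N}$.

*[Proof]:* See Appendix A. □

We work on this event from now on. Call $h$ *admissible* if $h=O(H)$, $V(h)\ge N^{1/C}$ and $\eta=o(h)$. The scale $H$ is admissible because $d\ge4$ and $n\ge N$. For admissible $h$ and all real $u\le Ch$, Lemma 2.1 and integration over level sets give

$$\#\{s_j\le u\}=V(u_+)+o(V(h)), \tag{2.3}$$

$$\sum_j(u-s_j)_+^\nu=I_\nu Mu_+^{\alpha+\nu}+o(h^\nu V(h)), \tag{2.4}$$

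$$\Big\|\sum_j(u-s_j)_+^\nu\mathbf v_j\Big\|\le Ch^\nu\sqrt{hV(h)\log N}. \tag{2.5}$$

Here $I_\nu=\int_0^1(1-s)^\nu\alpha s^{\alpha-1}ds$, so $I_1=1/(\alpha+1)$ and $\kappa_dI_{1/2}=2^\alpha/d$.

### B. Optimality Conditions

For a coefficient vector $\mathbf c$, define

$$\rho=1-\sum_jc_j(1-s_j),\qquad \mathbf p=\sum_jc_j\mathbf v_j,\qquad \mathbf r=\mathbf x-\sum_jc_j\mathbf x_j=\rho\mathbf x-\mathbf p.$$

Then

$$\mathbf x_j^T\mathbf r=\rho(1-s_j)-\mathbf v_j^T\mathbf p,\qquad \sum_jc_j\mathbf x_j^T\mathbf r=\rho-\|\mathbf r\|^2. \tag{2.6}$$

Lemma 2.1(a) gives

$$\|\mathbf y-\mathbf{Yc}\|^2=\|\mathbf r\|^2+\sigma^2(1+\|\mathbf c\|^2)+O\big(\eta(1+\|\mathbf c\|_1)^2\big). \tag{2.7}$$

It also gives $\mathbf y_j^T(\mathbf y-\mathbf{Yc})=\mathbf x_j^T\mathbf r-\sigma^2c_j+\xi_j$ with $|\xi_j|\le\eta(1+\|\mathbf c\|_1)$. Hence $\mathbf c$ solves (1.2) exactly when

$$\sigma^2c_j=\operatorname{sgn}(\mathbf x_j^T\mathbf r+\xi_j)\big(|\mathbf x_j^T\mathbf r+\xi_j|-\lambda w_j\big)_+\quad\text{for all }j. \tag{2.8}$$

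For a nonnegative solution this becomes

$$c_j=\big(\theta-bs_j-\sigma^{-2}\mathbf v_j^T\mathbf p+\sigma^{-2}\xi_j+g_j\big)_+, \tag{2.9}$$

where $\theta=(\rho-\lambda)/\sigma^2$, $b=\rho/\sigma^2$ and $g_j=\lambda(1-w_j)/\sigma^2$. Under the rule $w_j=w(a_j)$ of (1.3),

$$g_j=q(a_j),\qquad q(a)=\frac{\gamma\varepsilon a}{\varepsilon+a}.$$

We control $\mathbf p$ by the following observation. If $\Psi$ is nondecreasing, then $(\Psi(u-t)-\Psi(u))t\le0$. Therefore

$$c_j=\Psi(u_j-\mathbf v_j^T\mathbf z)\ \text{ for all }j\quad\Longrightarrow\quad\mathbf p^T\mathbf z\le\Big\|\sum_j\Psi(u_j)\mathbf v_j\Big\|\,\|\mathbf z\|. \tag{2.10}$$

***Lemma 2.2:*** Let $\mathbf c$ be any coefficient vector.

(a) Suppose $H_\nu$ is admissible, $\|\mathbf c\|_1\le C$, and $|c_j|\ge C^{-1}(|\mathbf x_j^T\mathbf r|-\lambda-C\eta)_+^\nu$ for all $j$. Then $\rho\le\lambda+O(H_\nu)$.

(b) Suppose $0<\Delta=o(1)$, $\rho\le\lambda+\Delta$, and $\operatorname{sgn}(c_j)\mathbf x_j^T\mathbf r\ge\lambda-\Delta$ on the support. Then $\mathbf c\ge0$, $\rho=\lambda+O(\Delta)$, $\|\mathbf c\|_1=1-\lambda+O(\Delta)$ and $\|\mathbf p\|^2=O(\Delta)$.

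*[Proof]:* See Appendix B. □

### C. Effect of One Reweighting

***Definition 2.3:*** A vector is a *$K$-neighbor solution* if its support contains the $(1-o(1))K$ nearest neighbors and lies among the $(1+o(1))K$ nearest neighbors. A vector $\mathbf a$ is an *$(h,B)$-tent* if $h$ is admissible, $B\ge0$, $BhV(h)=O(1)$, and
$$a_j=B(h-\tilde s_j)_+,\qquad\tilde s_j=s_j+o(h+s_j).\qquad\square$$

By (2.3), a tent with $B>0$ is a $V(h)$-neighbor solution. When $K=o(m)$, a $K$-neighbor solution has no false discoveries.

***Lemma 2.4:*** Let $\mathbf a$ be an $(h,B)$-tent. Let $w_j=w(a_j)$, where $w:[0,\infty)\to[0,1]$ is any nonincreasing function with $w(0)=1$. Suppose the solution of (1.2) satisfies $\mathbf c\ge0$, $\|\mathbf c\|_1\le C$ and $\lambda-o(1)\le\rho\le\lambda+O(H)$. Then, uniformly in $w$, we have $\|\mathbf p\|=o(\sqrt h)$ and

$$c_j=\big(\theta-bs_j+g_j+o(h+s_j)\big)_+. \tag{2.11}$$

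*[Proof]:* See Appendix C. □

***Proposition 2.5:*** Let $\mathbf a$ be an $(h,B)$-tent, and let $\mathbf c$ solve (1.2) with $w_j=\varepsilon/(\varepsilon+a_j)$ for fixed $\varepsilon$. Then $\mathbf c\ge0$, $b=\lambda/\sigma^2+o(1)$, $\|\mathbf p\|=o(\sqrt h)$, and
$$\|\mathbf c\|_1=1-\lambda+O(H+\|\mathbf a\|_\infty).$$
The zero $h'$ of $\Phi(s)=\theta-bs+\gamma B(h-s)_+$ is positive and satisfies

$$\frac{M}{\alpha+1}\Big[b(h')^{\alpha+1}+\gamma B\min(h,h')^{\alpha+1}\Big]=1-\lambda+o(1). \tag{2.12}$$

(a) If $h\asymp H$, then $\mathbf c$ is a $V(h')$-neighbor solution. If also $B=0$, it is an $(h',b)$-tent.

(b) Suppose $\|\mathbf a\|_1=1-\lambda+o(1)$ and $B'=b+\gamma B\ge(1+1/C)B$. Then $\mathbf c$ is an $(h',B')$-tent, its support lies in that of $\mathbf a$, and $h'=(1+o(1))(B/B')^{1/(\alpha+1)}h$.

*[Proof]:* See Appendix D. □

This proposition explains the loss of neighbors. The discount is largest on the nearest points, so it makes the tent steeper. The total coefficient mass stays at $1-\lambda+o(1)$, so the base of the tent shrinks.

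## III. THEORETICAL RESULTS

### A. Discovery Count Analysis

Define

$$h_\lambda=\Big(\frac{(d+1)\sigma^2(1-\lambda)}{2\lambda M}\Big)^{\frac2{d+1}},\qquad K_\lambda=V(h_\lambda)=\Big(\frac{(d+1)\sigma^2(1-\lambda)}{2\lambda}\Big)^{\frac{d-1}{d+1}}(\kappa_dm)^{\frac2{d+1}}. \tag{3.1}$$

Under Assumptions 1–3, each statement below holds with probability tending to one, simultaneously for all data points.

***Theorem 3.1:*** Fix $\tau\in(\sigma,\sqrt{1+\sigma^2})$ and a continuous $f$. Put $\tilde\lambda=\sqrt{\tau^2-\sigma^2}$ and $\lambda=f(1-\tilde\lambda)$, and suppose $0<\lambda<1$.

*(a) (No weighting)* The first step is a $K_{\tilde\lambda}$-neighbor solution. The unweighted second step is a $K_\lambda$-neighbor solution.

*(b) (Fewer true discoveries)* For every fixed $\varepsilon>0$, the second step with rule (1.3) is an $RK_\lambda$-neighbor solution, where

$$R=\max\Big\{\frac{1}{1+\gamma\tilde\lambda/\lambda},\ 1-\gamma\frac{1-\tilde\lambda}{1-\lambda}\Big\}^{\frac{d-1}{d+1}}<1. \tag{3.2}$$

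*(c) (All monotone rules)* Let $w:[0,\infty)\to[0,1]$ be nonincreasing with $w(0)=1$. It may depend on $m$ and on the data. The support of the second step lies among the $(1+o(1))\max(K_\lambda,K_{\tilde\lambda})$ nearest neighbors.

*[Proof]:* See Section IV-A. □

Next fix $\lambda\in(0,1)$ and $\varepsilon>0$. As in [4], let $\mathbf c^0$ be the unweighted solution of (1.2), and let $\mathbf c^{t+1}$ solve (1.2) with $w_j=\varepsilon/(\varepsilon+|c_j^t|)$. Two parts of the next theorem require

$$n\ge N^{4/(d-1)+\delta_0}\quad\text{for some fixed }\delta_0>0. \tag{3.3}$$

For $d\ge6$, this already follows from Assumption 3.

***Theorem 3.2:***

*(a) (Finitely many steps)* For each fixed $t$, the vector $\mathbf c^t$ is a $(1+\gamma+\dots+\gamma^t)^{-\frac{d-1}{d+1}}K_\lambda$-neighbor solution.

*(b) (Subcritical)* If $\gamma<1$, then $\mathbf c^t$ is a $(1-\gamma)^{\frac{d-1}{d+1}}K_\lambda$-neighbor solution for all $t$ beyond a finite data-dependent time.

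*(c) (Critical)* If $\gamma=1$ and (3.3) holds, then beyond such a time $\mathbf c^t$ is a $K$-neighbor solution with

$$K=\kappa_d\Big(\frac{d(1-\lambda)}{2^\alpha\varepsilon}\Big)^{\frac{d-1}d}m^{1/d}. \tag{3.4}$$

*(d) (Supercritical)* Suppose $\gamma>1$, (3.3) holds, and $k_-=\frac{1-\lambda}{\varepsilon(\gamma-1)}$ is not an integer. There are constants $C$ and $k_1$ such that, for all $t\ge C\log N$, the support of $\mathbf c^t$ has at least $k_-$ elements and lies among the $k_1$ nearest neighbors. For all but $o(N)$ data points, $k_1$ can be replaced by

$$k_0=\Big\lfloor\frac1{\varepsilon(\sqrt\gamma-1)}\Big\rfloor+1.$$

*[Proof]:* See Section IV-B. □

***Corollary 3.3:*** In Theorem 3.1(a),(b) and Theorem 3.2(a)–(c), the components of the similarity graph are the $L$ clusters. Under the hypotheses of Theorem 3.2(d), this remains true for $t\le C^{-1}\log N$, whereas the graph has at least $N/C$ components for every $t\ge C\log N$.

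*[Proof]:* See Section IV-C. □

### B. Discussions

1. The tuning in [1] is $\tau=2\sigma$ and $f(t)=0.707\sigma/t$. It gives $\tilde\lambda=\sqrt3\sigma$ and $\lambda=0.707\sigma/(1-\sqrt3\sigma)$. For $\sigma\le0.34$ we have $\lambda\le\tilde\lambda$, and hence $K_{\tilde\lambda}\le K_\lambda$. By Theorem 3.1(c), using no weights then asymptotically maximizes the number of true discoveries among all monotone rules.

2. The loss can be large. With that tuning, $d=4$, $\sigma=0.25$ and $\varepsilon=0.01$, formula (3.2) gives $R\approx0.02$. The critical value of $\varepsilon$ for the same $\lambda$ and $\sigma$ is about $5$, far above the customary small values.

3. Both $k_-$ and $k_0$ have order $1/(\gamma-1)$ as $\gamma\downarrow1$. Part (d) therefore also determines the rate at which the typical count diverges near the transition.

4. These are limits in which the sampling density grows while $\varepsilon$ and $d$ stay fixed. They do not contradict the gains observed in [1], whose synthetic experiments use 20 points per cluster. They show that a gain in discovery count cannot persist as the clusters grow.

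## IV. PROOFS

### A. Proof of Theorem 3.1

*Proof of Part (a):* Apply Proposition 2.5(a) with $B=0$ and $h=H$. For any parameter $\lambda'$ in a compact subset of $(0,1)$, the unweighted solution is a tent with $h'=(1+o(1))h_{\lambda'}$, slope $\lambda'/\sigma^2+o(1)$ and mass $1-\lambda'+o(1)$. Its largest entry is $O(H)$. By (2.7), its squared residual is $(\lambda')^2+\sigma^2+o(1)$.

The LASSO solution is continuous in $\lambda'$, so its residual equals $\tau$ at some $\lambda'=\tilde\lambda+o(1)$. Any solution of (1.1) has no larger residual and no larger $\ell_1$ norm. By uniqueness it equals this LASSO solution. In particular, the second step uses the parameter $\lambda+o(1)$. Both claims follow.

*Proof of Part (b):* Apply Proposition 2.5(a) to $\mathbf a=\tilde{\mathbf c}$, and put $X=(h'/h_\lambda)^{\alpha+1}$. Dividing (2.12) by $1-\lambda$ gives

$$X+\min\Big\{\frac{\gamma\tilde\lambda}{\lambda}X,\ \gamma\frac{1-\tilde\lambda}{1-\lambda}\Big\}=1+o(1).$$

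Thus $X$ tends to the maximum appearing in (3.2). Finally, $V(h')=X^{\alpha/(\alpha+1)}K_\lambda$.

*Proof of Part (c):* Let $\tilde S$ be the support of $\tilde{\mathbf c}$. It has $O(1/H)$ elements, all with $s_j=O(H)$. Comparing the objective with its value at zero bounds both $\|\mathbf y-\mathbf{Yc}\|$ and $\sum_{j\notin\tilde S}|c_j|$. Hence $\|\mathbf c\|_1\le C+C\|\mathbf c\|/\sqrt H$. Since $\eta=o(H)$, equation (2.7) yields

$$\|\mathbf c\|+\|\mathbf r\|\le C,\qquad\eta(1+\|\mathbf c\|_1)^2=o(1).$$

We may assume that some $j\notin\tilde S$ is discovered. Then (2.8) gives $\|\mathbf r\|\ge\lambda-o(1)$. By (2.6) and (2.8), $\rho-\|\mathbf r\|^2\ge-o(1)$, so $\rho\ge\lambda^2-o(1)$.

On $\tilde S$ we have $\mathbf x_j^T\mathbf r=\rho+o(1)$, and therefore $c_j\ge0$. With $\lambda'=\min(\rho,\lambda)$, it follows that $\operatorname{sgn}(c_j)\mathbf x_j^T\mathbf r\ge\lambda'-o(1)$ on the whole support. Now (2.6) gives $\|\mathbf c\|_1\le C$, and Lemma 2.2(a) gives $\rho\le\lambda+O(H)$. Lemma 2.2(b), applied with $\lambda'$, shows that $\mathbf c\ge0$ and $\|\mathbf p\|=o(1)$. Consequently $\rho=\|\mathbf r\|+o(1)=\lambda+o(1)$ and $\|\mathbf c\|_1=1-\lambda+o(1)$.

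Lemma 2.4 now gives
$$c_j\ge(\theta-bs_j+o(H+s_j))_+,$$
with equality outside $\tilde S$. Summing with (2.4) shows that $\theta/b\le(1+o(1))h_\lambda$. Every discovery outside $\tilde S$ therefore has $s_j\le(1+o(1))h_\lambda$. Part (a) and (2.3) complete the proof. □

### B. Proof of Theorem 3.2

*Proof of Part (a):* Start from the unweighted tent and apply Proposition 2.5(b) $t$ times. The resulting slope is $B_t=(\lambda/\sigma^2)(1+\dots+\gamma^t)+o(1)$, and $V(h_t)=(1+o(1))(B_0/B_t)^{\alpha/(\alpha+1)}K_\lambda$.

*Proof of Parts (b) and (c):* Set $\mathbf c^{-1}=\mathbf 0$ and

$$E(\mathbf c)=\tfrac12\|\mathbf y-\mathbf{Yc}\|^2+\lambda\varepsilon\sum_j\log(1+|c_j|/\varepsilon).$$

Concavity of the logarithm and optimality in (1.2) give
$$E(\mathbf c^t)\le E(\mathbf c^{t-1})-\tfrac12\|\mathbf Y(\mathbf c^t-\mathbf c^{t-1})\|^2.$$
Thus $\lambda\varepsilon\log(1+\|\mathbf c^t\|_1/\varepsilon)\le E(\mathbf 0)\le C$, so $\|\mathbf c^t\|_1\le C$. Since $\mathbf Y$ has full column rank, we also have $\mathbf c^t-\mathbf c^{t-1}\to\mathbf 0$.

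Take $t$ so large that $\|\mathbf c^t-\mathbf c^{t-1}\|_\infty\le\eta$, and write $\mathbf c=\mathbf c^t$. Then $g_j=q(|c_j|)+O(\eta)$. For $\gamma\le1$, the function $\psi(a)=a-q(a)$ is an increasing bijection of $[0,\infty)$. With $\Psi(u)=\psi^{-1}(u_+)$, equation (2.8) becomes

$$|c_j|=\Psi\big(\sigma^{-2}(|\mathbf x_j^T\mathbf r|-\lambda)+O(\eta)\big).$$

We have $\Psi(u)\ge u_+^\nu/C$ for all $u$, and $\Psi(u)\sim Au^\nu$ as $u\downarrow0$, where

$$(A,\nu)=\big((1-\gamma)^{-1},1\big)\ \text{ if }\gamma<1,\qquad(A,\nu)=\big(\sqrt\varepsilon,\tfrac12\big)\ \text{ if }\gamma=1.$$

In both cases $H_\nu$ is admissible. On the support, $|\mathbf x_j^T\mathbf r|\ge\lambda-O(\eta)$, and $c_j$ has the sign of $\mathbf x_j^T\mathbf r$. Lemma 2.2 therefore gives $\mathbf c\ge0$, $\theta=O(H_\nu)$ and $\|\mathbf c\|_1=1-\lambda+o(1)$. With $h=\theta/b$, equation (2.9) becomes

$$c_j=\Psi\big(b(h-s_j)-\sigma^{-2}\mathbf v_j^T\mathbf p+O(\eta)\big).$$

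Apply (2.10) with $\mathbf z=\mathbf p/\sigma^2$. The numbers $\Psi(b(h-s_j)+O(\eta))$ vanish for $s_j>CH_\nu$, and otherwise equal $Ab^\nu(h-s_j)_+^\nu+o(H_\nu^\nu)$. Equations (2.3) and (2.5) give $\|\mathbf p\|=o(\sqrt{H_\nu})$. Hence
$$c_j=\Psi\big(b(h-s_j)+o(H_\nu+s_j)\big).$$
Summing with (2.4), we obtain
$$Ab^\nu I_\nu Mh_+^{\alpha+\nu}=1-\lambda+o(1).$$

So $h\asymp H_\nu$, and $\mathbf c$ is a $V(h)$-neighbor solution. For $\gamma<1$ the last equation gives $h\sim(1-\gamma)^{1/(\alpha+1)}h_\lambda$. For $\gamma=1$ we have $b\to\varepsilon$, and it gives $h^{d/2}\sim d(1-\lambda)/(2^\alpha\varepsilon m)$, which is (3.4).

*Proof of Part (d):* We first follow the tent until its support is a small power of $N$. We then show that discarded neighbors never return and that gaps between surviving coefficients grow geometrically.

Put $\beta=1/(4\alpha)$. By (3.3) and $\alpha>1$, we can choose $\omega=N^{-\beta'}$ with $0<\beta'<\beta/2$ such that

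$$\big(\eta/h_*+N^{-\beta(1-1/\alpha)}\big)\log N=o(\omega^2). \tag{4.1}$$

*Step 1: The tent narrows and stays centered.* Let $\theta_t,b_t,\mathbf p_t$ be the quantities attached to $\mathbf c^t$. Starting from $B_{-1}=0$, define

$$B_t=b_t+\gamma B_{t-1},\qquad B_th_t=\theta_t+\gamma B_{t-1}h_{t-1},\qquad B_t\mathbf z_t=\sigma^{-2}\mathbf p_t+\gamma B_{t-1}\mathbf z_{t-1}.$$

Let $T$ be the first time at which $V(h_t)\le N^\beta$. We show by induction that, for $t\le T$, the vector $\mathbf c^t$ is an $(h_t,B_t)$-tent of the form

$$c_j^t=B_t\big(h_t-s_j-\mathbf v_j^T\mathbf z_t+\delta_j^t\big)_+,\qquad\|\mathbf z_t\|\le\omega\sqrt{h_*},\quad|\delta_j^t|\le\omega^2h_*. \tag{4.2}$$

In particular, $|\tilde s_j-s_j|\le\omega(h_*+s_j)$.

Assume this before time $t$. Apply Proposition 2.5(a) if $t=0$, and Proposition 2.5(b) otherwise. The errors in the proposition are uniform in $t$, because every nonzero input tent has relative error at most $\omega$ and mass $1-\lambda+O(N^{-\beta})$. We obtain $B_th_tV(h_t)\asymp1$. For $t\ge1$ we also obtain nested supports and $1/C\le h_t/h_{t-1}\le1-1/C$. Thus $t=O(\log N)$.

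Since $q(a)=\gamma a+O(a^2)$, equation (2.9) reads $c_j^t=(\ell_j^t+\gamma c_j^{t-1})_+$, where

$$\ell_j^t=\theta_t-b_ts_j-\sigma^{-2}\mathbf v_j^T\mathbf p_t+\chi_j^t,\qquad|\chi_j^t|\le C\big(\eta+\|\mathbf c^{t-1}\|_\infty^2\big).$$

Put $U_j^{-1}=0$ and $U_j^t=\ell_j^t+\gamma U_j^{t-1}$. Inductively, $c_j^t=(U_j^t)_+$. This is immediate if $t=0$ or $c_j^{t-1}>0$. Otherwise $U_j^{t-1}\le0$, and nestedness gives $\ell_j^t\le0$, so both sides vanish.

This proves the formula in (4.2), with $B_t\delta_j^t=\chi_j^t+\gamma B_{t-1}\delta_j^{t-1}$. At $t=0$ we have $\delta_j^0=O(\eta)$. For $t\ge1$,

$$|\delta_j^t|-|\delta_j^{t-1}|\le C\eta+\frac{Ch_{t-1}}{V(h_{t-1})}\le C\eta+Ch_*N^{-\beta(1-1/\alpha)}.$$

Summing over $O(\log N)$ steps and using (4.1) gives the bound on $\delta_j^t$.

Next, (2.10) gives $\mathbf p_t^T\mathbf z_t\le P_t\|\mathbf z_t\|$, where by (2.3), (2.5) and (4.1),

$$P_t=B_t\Big\|\sum_j(h_t-s_j+\delta_j^t)_+\mathbf v_j\Big\|\le C\sqrt{\frac{h_t\log N}{V(h_t)}}+\frac{C\omega^2h_*}{\sqrt{h_t}}=o(\omega\sqrt{h_*}).$$

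Taking the inner product of the recursion for $\mathbf z_t$ with $\mathbf z_t$ yields

$$B_t\|\mathbf z_t\|\le\sigma^{-2}P_t+\gamma B_{t-1}\|\mathbf z_{t-1}\|\le(b_t+\gamma B_{t-1})\,\omega\sqrt{h_*}.$$

This closes the induction. Consequently $T\asymp\log N$ and $V(h_T)\asymp N^\beta$. Write $\zeta=h_T\asymp h_*N^{\beta/\alpha}$. Then $N^\beta\zeta=o(1)$ and $\eta=o(\zeta)$.

*Step 2: Discarded neighbors do not return.* Let $\bar a=\varepsilon(\gamma-1)$ be the positive fixed point of $q$, and let $S_t$ be the support of $\mathbf c^t$. We claim that for $t\ge T$,

$$S_t\subseteq S_T,\qquad0\le c_j^t\le\bar a,\qquad1-\lambda-o(1)\le\|\mathbf c^t\|_1\le1. \tag{4.3}$$

This holds at $T$. Assume it at $t$. Let $\mathbf c$ minimize the next weighted objective over nonnegative vectors supported on $S_t$. All weights are at least $1/\gamma$, so $\|\mathbf c\|_1\le C$. On $S_t$ we have $s_j\le2\zeta$, so $\|\mathbf p\|\le C\sqrt\zeta$. The restricted optimality conditions and the definition of $\rho$ give

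$$c_j=\big(\theta+q(c_j^t)+O(\zeta)\big)_+\quad(j\in S_t),\qquad\|\mathbf c\|_1=1-\lambda-\sigma^2\theta+O(\zeta). \tag{4.4}$$

Summing over $S_t$ gives

$$(|S_t|+\sigma^2)\theta\le1-\lambda-\sum_jq(c_j^t)+o(1). \tag{4.5}$$

For $0\le a\le\bar a$,
$$q(a)-a=\frac{a(\bar a-a)}{\varepsilon+a}\ge\frac{\gamma-1}{2\gamma}\operatorname{dist}(a,\bar a\mathbb Z).$$
Distance to a lattice is subadditive, so
$$\sum_jq(c_j^t)\ge\|\mathbf c^t\|_1+\frac{\gamma-1}{2\gamma}\operatorname{dist}(\|\mathbf c^t\|_1,\bar a\mathbb Z).$$

The right side is an increasing Lipschitz function of $\|\mathbf c^t\|_1$. Since $1-\lambda\notin\bar a\mathbb Z$, it is at least $1-\lambda+1/C$. Hence (4.5) gives $\theta\le-N^{-\beta}/C$, and this margin dominates every $O(\zeta)$ term.

By (4.4), $c_j\le q(\bar a)=\bar a$ and $\|\mathbf c\|_1\ge1-\lambda$. The optimality condition at any active index gives $\rho\ge\lambda/\gamma-O(\zeta)$. Thus $\|\mathbf c\|_1\le1$ and $\|\mathbf r\|=\rho+O(\zeta)$. It follows that $|\mathbf x_j^T\mathbf r+\xi_j|<\lambda$ for every $j$, and that $\mathbf x_j^T\mathbf r+\xi_j>0$ on $S_t$. The weights outside $S_t$ equal one, so $\mathbf c$ satisfies all the conditions (2.8).

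Therefore $\mathbf c^{t+1}=\mathbf c$. This proves (4.3), the inclusion $S_{t+1}\subseteq S_t$, and the lower bound $|S_{t+1}|\ge(1-\lambda)/\bar a=k_-$.

*Step 3: Only boundedly many neighbors survive.* By Lemma 2.1(b), $s_{(k_0)}\le h_*\log N$. Within the cluster, and conditionally on $\mathbf x$, the $s_j$ are independent with density $O(s^{\alpha-1})$. Consider the event that $u+1$ of them lie in an interval of length $\sqrt\omega\,h_*$ starting at or below $h_*\log N$. By a union bound, its probability is at most
$$C(\log N)^\alpha\big(C\sqrt\omega(\log N)^{\alpha-1}\big)^u.$$
This is $o(1/N)$ for a large constant $u$, and $o(1)$ for $u=1$. So with probability tending to one,

$$s_{(k_0+u)}-s_{(k_0)}\ge\sqrt\omega\,h_* \tag{4.6}$$

holds for every data point with that constant $u$. By Markov's inequality, it holds with $u=1$ for all but $o(N)$ points.

Let $J_0$ be the set of the $k_0$ nearest neighbors, and let $j\in S_T$ have rank at least $k_0+u$. Put $D_t=\min_{l\in J_0}c_l^t-c_j^t$. By (4.2) and (4.6),

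$$D_T\ge B_T\big[(1-\omega)s_{(k_0+u)}-(1+\omega)s_{(k_0)}-2\omega h_*\big]\ge\tfrac12B_T\sqrt\omega\,h_*.$$

Since $B_T\asymp1/(\zeta N^\beta)$, we get
$$D_T/\zeta\ge C^{-1}N^{1/\alpha-\beta-2\beta/\alpha-\beta'/2}\to\infty.$$

Suppose $D_t\ge D_T$ and $j\in S_{t+1}$. By (4.3), $c_j^t+D_t=\min_{l\in J_0}c_l^t\le1/k_0$. Equation (4.4) and concavity of $q$ give

$$D_{t+1}\ge q(c_j^t+D_t)-q(c_j^t)-C\zeta\ge q'(1/k_0)D_t-C\zeta.$$

The choice of $k_0$ makes $q'(1/k_0)>1$. Thus $D_t$ grows geometrically for as long as $j$ survives. Since $D_T\ge1/N$ and $D_t\le1$, the index $j$ is discarded within $O(\log N)$ steps. By Step 2 it never returns. The theorem follows with $k_1=k_0+u-1$. □

### C. Proof of Corollary 3.3

Identify antipodal points and use the distance $\arccos|\mathbf x_j^T\mathbf x_k|$ within each subspace.

In the cases claimed to give $L$ components, there are no false edges. The graph also contains all pairs with $s_j\le h$, for some $h$ with $V(h)\ge N^{1/C}$. For $t\le C^{-1}\log N$ this follows from Step 1 above. By Lemma 2.1(b), every ball of radius $\sqrt h/10$ contains a signal point. A chain of such balls along a geodesic connects any two points of a cluster.

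For the last claim, it suffices to show that the symmetrized $k_1$-nearest-neighbor graph of one cluster has at least $m/C$ components. Put $\varrho=m^{-1/(d-1)}$, and choose $m/C$ disjoint balls of radius $6\varrho$. In each, cover the concentric sphere of radius $5\varrho$ by $O(1)$ *guard balls* of radius $\varrho/2$ centered on it. Call the concentric ball of radius $\varrho$ the *core*. Call the large ball *good* if the annulus between radii $\varrho$ and $4\varrho$ is empty, while the core and every guard ball contain at least $k_1+1$ points.

All these sets have measure of order $1/m$, so a ball is good with probability at least $1/C$. To see this, condition on the empty annulus and assign a separate fixed fraction of the sample to the core and to each guard ball. Moving one point changes the number of good balls by at most two. By the bounded differences inequality, at least $m/C$ balls are good with probability tending to one.

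In a good ball, the core points choose only one another. A point at distance $D\ge4\varrho$ from the center has at least $k_1$ other points within distance $|D-5\varrho|+\varrho<D-\varrho$, so it chooses no core point. Each good core therefore contains a whole component. □

## V. CONCLUSION

On densely sampled subspaces, noise spreads the LASSO coefficients over polynomially many true neighbors, and reweighting concentrates them again. One reweighting removes an explicit fraction of the neighbors. Repeated reweighting preserves the clusters when $\varepsilon\ge\lambda/\sigma^2$ and fragments them below that value, subject to the hypotheses of Theorem 3.2. Three cases are not covered here.

I. *Exceptional Parameters:* Theorem 3.2(d) excludes the countably many $\varepsilon$ for which $k_-$ is an integer.

II. *Lower Dimensions:* We have not treated $d\le3$, or the limit $t\to\infty$ for $\gamma\ge1$ when (3.3) fails.

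III. *Bounded Sampling Density:* The sign of the effect of reweighting when $m/d$ stays bounded is not determined by our analysis.

## APPENDIX

### A. Proof of Lemma 2.1

For (a), each $\mathbf x_j^T\mathbf e_k$ is $\mathcal N(0,\sigma^2/n)$. Each $\mathbf e_j^T\mathbf e_k-\sigma^21\{j=k\}$ is an average of $n$ independent centered subexponential variables. Apply Bernstein's inequality and a union bound.

For (b), the pair of caps has probability
$$\frac{2\Gamma(d/2)}{\sqrt\pi\,\Gamma(\alpha)}\int_{1-h}^1(1-u^2)^{\alpha-1}du=\kappa_dh^\alpha(1+O(h)).$$
These sets are unions of two half-spaces in $\mathbb R^d$, so they form a class of bounded VC dimension. For such a class, the relative Vapnik–Chervonenkis inequalities [17, Thm. 5.1] imply that, with probability $1-O(1/m)$, every set of probability $P$ contains $mP+O(\sqrt{mP\log m}+\log m)$ sample points.

For (c), condition on $\mathbf x$ and all $s_j$. Within the cluster, the $\mathbf v_j$ are independent and symmetric, lie in a space of dimension $d-1$, and have norm at most $\sqrt{2s_j}$. Apply Hoeffding's inequality to each coordinate. A union bound over $i$ and the at most $m$ sets $\{s_j\le h\}$ finishes the proof. □

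### B. Proof of Lemma 2.2

*Proof of Part (a):* Suppose $\rho\ge\lambda+AH_\nu$ for a large constant $A$. The projection of $\mathbf r$ onto the subspace of $\mathbf x$ has norm at least $\rho$. Let $\mathbf u$ be its direction. By Lemma 2.1(b), at least $\frac12V(AH_\nu/2)$ other points of the cluster satisfy $|\mathbf x_j^T\mathbf u|\ge1-AH_\nu/2$. Each has $|\mathbf x_j^T\mathbf r|\ge\lambda+AH_\nu/2$. Therefore $\|\mathbf c\|_1\ge A^{\alpha+\nu}/C$, which is impossible for large $A$.

*Proof of Part (b):* By (2.6) and $1-\rho\le\|\mathbf c\|_1$,
$$\rho-\rho^2-\|\mathbf p\|^2\ge(\lambda-\Delta)(1-\rho).$$
Equivalently, $\|\mathbf p\|^2\le(1-\rho)(\rho-\lambda+\Delta)$. Since $\rho\le\lambda+\Delta<1$, we get $|\rho-\lambda|\le\Delta$ and $\|\mathbf p\|^2\le2\Delta$. On the support,
$$\lambda-\Delta\le|\mathbf x_j^T\mathbf r|\le(\lambda+\Delta)(1-s_j)+2\sqrt{s_j\Delta},$$
which forces $s_j=O(\Delta)$. Then $\mathbf x_j^T\mathbf r>0$, so $c_j>0$. Finally, $1-\rho=(1-O(\Delta))\|\mathbf c\|_1$. □

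### C. Proof of Lemma 2.4

For $u<h$, let $J_u=\{j:\tilde s_j\le u\}$. We first show that

$$\Big\|\sum_{j\in J_u}\mathbf v_j\Big\|\le o(\sqrt h)\,|J_u|\quad\text{uniformly in }u. \tag{C.1}$$

By (2.3), $J_u$ differs from $\{s_j\le u\}$ in $o(V(h))$ elements, each with $\|\mathbf v_j\|\le C\sqrt h$. By Lemma 2.1(c), the left side of (C.1) is therefore at most $\chi\sqrt h\,V(h)$ for some positive $\chi=o(1)$ independent of $u$. This suffices when $|J_u|\ge\sqrt\chi\,V(h)$. Otherwise (2.3) gives $u_+=o(h)$, and every member of $J_u$ has $\|\mathbf v_j\|=o(\sqrt h)$.

Put $\ell_j=\theta-bs_j+\xi_j/\sigma^2$ and $G(\ell,g)=(\ell+g)_+-\ell_+$. By (2.9) and (2.10),

$$\|\mathbf p\|\le\Big\|\sum_j(\ell_j)_+\mathbf v_j\Big\|+\Big\|\sum_jG(\ell_j,g_j)\mathbf v_j\Big\|. \tag{C.2}$$

Since $\theta/b\le CH$, equations (2.3) and (2.5) bound the first term by $CH\sqrt{\log N}+C\eta/\sqrt H$. This is $o(\sqrt h)$, because $\eta=o(h)$, $h_*\le h\le CH$, and $H^2\log N=o(h_*)$ when $\alpha>1$.

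For $g\ge0$, the function $G$ is nonnegative, nondecreasing in both arguments, and 1-Lipschitz in $\ell$. It vanishes at $g=0$. The second sum in (C.2) thus runs over $J=\{\tilde s_j<h\}$, which has $O(V(h))=O(1/h)$ elements. On $J$ we have $G(\ell_j,g_j)=F(\tilde s_j)+o(h)$, where
$$F(s)=G\Big(\theta-bs,\ \lambda\sigma^{-2}\big[1-w(B(h-s)_+)\big]\Big)$$
is nonnegative and nonincreasing. By (2.9), $G(\ell_j,g_j)\le c_j+C\sqrt h\|\mathbf p\|$ on $J$. Hence
$$\sum_{j\in J}F(\tilde s_j)\le C+C\|\mathbf p\|/\sqrt h.$$

Integrating (C.1) over the level sets of $F$ bounds the second term of (C.2) by $o(\sqrt h)+o(\|\mathbf p\|)$. Thus $\|\mathbf p\|=o(\sqrt h)$. It follows that $\mathbf v_j^T\mathbf p=o(h+s_j)$, and (2.9) gives (2.11). □

### D. Proof of Proposition 2.5

We have $\|\mathbf a\|_\infty=O(Bh)=O(1/V(h))=o(1)$. So $w_j=1-O(\|\mathbf a\|_\infty)$, and comparison with the zero vector gives $\|\mathbf c\|_1\le C$. By (2.8), Lemma 2.2 applies with $\nu=1$ and $\Delta=C(H+\|\mathbf a\|_\infty)$. Lemma 2.4 then applies as well. This proves the first assertions.

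Since $q(a_j)=(1+o(1))\gamma a_j$, equation (2.11) gives

$$c_j=\big(\Phi(s_j)+o(h+s_j)+o(Bh)1\{s_j\le2h\}\big)_+. \tag{D.1}$$

Both $c_j$ and $\Phi(s_j)_+$ vanish for $s_j>CH$. Their sums therefore differ by $o(HV(H))+o(BhV(h))=o(1)$. Moreover,
$$\Phi(s)_+=b(h'-s)_++\gamma B\big(\min(h,h')-s\big)_+.$$
Applying (2.4) at the scales $H$ and $h$ proves $h'>0$ and (2.12).

*Proof of Part (a):* Here $B=O(1)$, so (2.12) gives $h'\asymp H$. The slope of $\Phi$ is everywhere at most $-b$. Both claims now follow from (D.1) and (2.3).

*Proof of Part (b):* By (2.4), $MBh^{\alpha+1}/(\alpha+1)=1-\lambda+o(1)$. In particular, $B\ge1/C$ and $B'/B\le C$. Since $B'/B\ge1+1/C$, equation (2.12) excludes $h'\ge h$ and gives the stated value of $h'$. Thus $h/C\le h'\le(1-1/C)h$, and $\Phi(h')=0$ gives $\theta\le bh'$.

If $a_j=0$, then $s_j\ge(1-o(1))h$ and $g_j=0$, so (2.11) gives $c_j=0$. If $a_j>0$, then (D.1) gives $c_j=B'(h'-s_j+o(h))_+$. These two statements prove the support inclusion and the tent form. □
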